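# On the Necessity of Artificial Noise in the Amplitude Constrained MIMO Gaussian Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under an average-power constraint, the secrecy-capacity of a MIMO Gaussian wiretap channel is attained without channel prefixing, that is, without artificial noise. This paper shows that a peak-power constraint changes the answer. Let $A$ and $B$ be the Gram matrices of the two channels, with $A-B$ invertible. If the positive eigenspace of $A-B$ is invariant under $A$, prefixing is never needed. Otherwise, every input without prefixing is strictly suboptimal at all sufficiently large amplitudes, although the gap to the best such input vanishes as the amplitude grows. The second alternative holds for almost every non-degraded channel. The secrecy-capacity is also found exactly in two regimes. At small amplitude, binary beamforming is optimal if the largest eigenvalue of $A-B$ is positive and simple. For single-antenna receivers with any fixed signal-to-noise ratios and sufficiently weakly correlated channels, an explicit binary artificial noise is optimal.

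## I. Introduction

Let a transmitter with $n$ antennas be heard by two receivers,
$$Y=HX+N_1,\qquad Z=GX+N_2. \tag{1}$$
The real matrices $H$ and $G$ are known to all parties, and the noises are standard Gaussian and independent of $X$. The legitimate receiver sees $Y$ and the eavesdropper sees $Z$. The input must lie in the ball $\mathcal B_R=\{x\in\mathbb R^n:\|x\|\le R\}$. By the formula of Csiszár and Körner [1], the secrecy-capacity is
$$C_s(R)=\max_{U-X-(Y,Z),\ X\in\mathcal B_R} I(U;Y)-I(U;Z). \tag{2}$$
The randomness in the prefix channel $P_{X|U}$ is called artificial noise. Without it, the best rate is
$$C_0(R)=\max_{P\text{ on }\mathcal B_R} f(P),\qquad f(P)=I(X;Y)-I(X;Z). \tag{3}$$

A central result on multi-antenna secrecy says that, under an average-power constraint, (2) and (3) coincide for all $H$ and $G$ [2]–[4]. Under a peak-power constraint they coincide for degraded channels, such as the isotropic channel studied by Favano, Barletta and Dytso [5]. We ask what happens for the other channels. It turns out that the equality survives at small amplitude and almost always fails at large amplitude.

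### A. Notation

Logarithms are natural and $N$ is standard Gaussian. We put $A=H^TH$, $B=G^TG$ and $q(x)=x^T(A-B)x$. The mutual information of the equiprobable input $\pm t$ in unit noise is
$$\mathsf b(t)=t^2-\mathbb E\log\cosh(t^2+tN).$$

For $M\succeq0$, let $|x|_M^2=x^TMx$, $Y_M=M^{1/2}X+N$, and
$$I_M=I(X;Y_M),\qquad E_M=\mathbb E\,\mathrm{Cov}(X|Y_M),\qquad J_M=M-ME_MM .$$
The outputs $Y$ and $Z$ are equivalent to $Y_A$ and $Y_B$. We use three standard facts [6]–[8].

- **(F1)** If $M\preceq M'$, then $Y_M$ is a degraded version of $Y_{M'}$, and $I_{M'}-I_M\ge\frac12\mathrm{tr}((M'-M)E_{M'})$.
- **(F2)** We have $0\preceq J_M\preceq M$. For $M\succ0$, $J_M$ is the Fisher information matrix of $X+M^{-1/2}N$. It increases with $M$, is at most the Fisher information matrix of $X$, and is at least $(\mathrm{Cov}X+M^{-1})^{-1}$.
- **(F3)** If $0\prec M\preceq M'$ and $D=M^{-1}-M'^{-1}$, de Bruijn's identity gives
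$$\tfrac12\mathrm{tr}(DJ_M)\le\tfrac12\log\frac{\det M'}{\det M}-(I_{M'}-I_M)\le\tfrac12\mathrm{tr}(DJ_{M'}).$$

### B. Literature Review

Wyner [9] solved the degraded wiretap channel, and [1] solved the general one. The average-power MIMO problem was settled by Khisti and Wornell [2] and by Oggier and Hassibi [3]. Liu and Shamai [4] gave a proof by channel enhancement, an idea that we also use. In that problem a scheme with artificial noise can be optimal too [10], but it is never required. Artificial noise was proposed for eavesdroppers with unknown channels [11], where it can give a strict gain [12]. For discrete channels, Ozel and Ulukus [13] studied when prefixing helps by analyzing the function $f$, and we adopt this viewpoint.

Work on amplitude constraints begins with Smith [14]. For degraded wiretap channels, the optimal input is discrete in the scalar case [15] and has finitely many shells in the isotropic vector case [16]. The range of amplitudes in which one shell suffices was found in [5] under a sign-change hypothesis. Liu, Xu and Xu [17] proved this hypothesis and showed that a mass point at the origin appears next.

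For non-degraded channels, the literature on visible light communication provides achievable rates and bounds under per-antenna amplitude constraints [18]–[20]. To our knowledge, it was not known whether $C_s=C_0$ for (1).

## II. Assumptions and Motivations

### A. Assumptions

Neither receiver sees $\ker H\cap\ker G$, and projecting $X$ onto the orthogonal complement of this space preserves the constraint. We always restrict the input to that complement, so that $A+B\succ0$. There is then a basis $e_1,\dots,e_n$ with
$$e_i^TAe_j=a_i\delta_{ij},\qquad e_i^TBe_j=b_i\delta_{ij},\qquad a_i+b_i=1 .$$

Theorems 1 and 2 assume that $A-B$ is invertible, which means that $a_i\ne b_i$ for all $i$. Let
$$\mathcal I_+=\{i:a_i>b_i\},\qquad \mathcal I_-=\{i:a_i<b_i\},\qquad \mathcal I_0=\{i:b_i=0\}\subset\mathcal I_+ .$$
Let $V_+$, $V_-$ and $V_0=\ker G$ be the corresponding spans, and let $k=\dim V_0$. The channel is *non-degraded* if $V_+$ and $V_-$ are both nonzero.

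### B. Split Channels

**Definition 1.** The channel *splits* if $V_+$ is orthogonal to $V_-$.

Equivalently, the span of the eigenvectors of $A-B$ with positive eigenvalues is invariant under $A$. Indeed, $AV_+$ and $BV_+$ are always orthogonal to $V_-$. So if the channel splits, both spaces are invariant under $A$ and $B$, and they are the two spectral subspaces of $A-B$. Conversely, if the spectral subspaces are invariant, the $e_i$ can be chosen inside them.

### C. Connection to the Small Amplitude Regime

In the small amplitude regime of [5], all the mass lies on the sphere $\|x\|=R$. A point of the sphere leaves no room for zero-mean noise. An interior point, such as the origin, does. If $\ker H\neq\{0\}$, the transmitter can add a random vector from $\ker H$ to such a point and make it resemble the other symbols at the eavesdropper.

If $\ker H=\{0\}$, every artificial noise also harms the legitimate receiver. We will show that noise is still needed, by testing rare perturbations whose size is comparable to $R$.

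## III. Main Results

### A. Characterizing the Need for Artificial Noise

**Theorem 1.** *Assume that $A-B$ is invertible.*

1. *If the channel splits, then $C_s(R)=C_0(R)$ for every $R$.*
2. *If it does not split, there is a finite $R_1=R_1(H,G)$ such that*
$$C_s(R)>C_0(R)\quad\text{for every }R\ge R_1 .$$

*Proof:* See Section V. ∎

The maximum defining $C_0$ is over all input laws, so the theorem is not limited to linear precoders.

**Corollary 1.** *Fix the three numbers of antennas. For Lebesgue-almost every non-degraded pair $(H,G)$, we have $C_s(R)>C_0(R)$ for all sufficiently large $R$.*

*Proof:* Draw $H$ and $G$ with independent Gaussian entries. Almost surely $A-B$ has the largest possible rank, so it is invertible after the reduction of Section II-A. Almost surely the nonzero eigenvalues of $A$ and of $B$ are simple, and no associated eigenvector of $A$ is orthogonal to one of $B$. If the channel splits, each of these eigenvectors lies in $V_+$ or in $V_-$, and therefore all lie in the same one. They span the reduced input space, so the other one is zero. ∎

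### B. Large Amplitude Asymptotics

The proof of Theorem 1 rests on a stability version of the following expansion. Put
$$C_\infty=\tfrac12\sum_{i\in\mathcal I_+\setminus\mathcal I_0}\log\frac{a_i}{b_i},\qquad d_i=\frac1{b_i}-\frac1{a_i}\quad(i\in\mathcal I_+\setminus\mathcal I_0).$$
Let $\Omega=\{u:\|\sum_iu_ie_i\|<1\}$, where $i$ runs over $\mathcal I_+$ if $k=0$ and over $\mathcal I_0$ if $k\ge1$.

**Theorem 2.** *Assume that $A-B$ is invertible and $V_+\ne\{0\}$. As $R\to\infty$, both $C_s(R)$ and $C_0(R)$ are of the form*
$$\begin{cases}C_\infty-\lambda R^{-2}+O(R^{-3}\log^2R),&k=0,\\[3pt] k\log R+\log\dfrac{\mathrm{vol}\,\Omega}{(2\pi e)^{k/2}}+C_\infty+O(R^{-1}\log^2R),&k\ge1,\end{cases}$$
*where $\lambda$ is the first Dirichlet eigenvalue of $-2\sum_{i\in\mathcal I_+}d_i\partial_i^2$ on $\Omega$.*

*Proof:* See Section VI. ∎

For the channel of [5], with noise variances $\sigma_1^2<\sigma_2^2$, we get $\lambda=2(\sigma_2^2-\sigma_1^2)j^2$, where $j$ is the first positive zero of the Bessel function of order $n/2-1$. The appearance of a Dirichlet eigenvalue through Fisher information is familiar from minimax estimation [21], [22], and we borrow that idea.

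### C. Capacity in the Small Amplitude Regime

**Theorem 3.** *Suppose that the largest eigenvalue $\nu$ of $A-B$ is positive. There is $R_0>0$ such that, for $R\le R_0$, we have $C_s(R)=C_0(R)$ and every optimal input lies on the sphere of radius $R$. If $\nu$ is also simple, $R_0$ can be chosen so that*
$$C_s(R)=\max_{\|x\|=R}\ \mathsf b(\|Hx\|)-\mathsf b(\|Gx\|),\qquad R\le R_0 .$$

*Proof:* See Section VII. ∎

## IV. An Exact Capacity with Artificial Noise

Let both receivers have one antenna, with $H=h^T$ and $G=g^T$. Put $\alpha=R\|h\|$, $\beta=R\|g\|$ and $\rho=h^Tg/(\|h\|\|g\|)$, and assume $|\rho|<1$. The pair $(S,T)=(h^TX,g^TX)$ ranges over the ellipse
$$\mathcal E=\Big\{(s,t):\frac{s^2}{\alpha^2}-\frac{2\rho st}{\alpha\beta}+\frac{t^2}{\beta^2}\le1-\rho^2\Big\}.$$

Choose $(s,t)\in\mathcal E$ with $s>0$, and a symmetric random variable $S$ with values in
$$\{\pm s\}\cup\{\sigma:(\sigma,t)\in\mathcal E\text{ and }(\sigma,-t)\in\mathcal E\}. \tag{4}$$
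Let $U=S$. If $S=\pm s$, send $\pm(s,t)$. Otherwise send $(S,\pm t)$, with the sign chosen by a fair coin. The eavesdropper's output given any inner symbol then has its unconditional law, so $I(U;Z)=\mathbb P(|S|=s)\,\mathsf b(t)$.

**Theorem 4.** *For all $\alpha_0,\beta_0>0$ there is $\eta>0$ such that, whenever $|\alpha-\alpha_0|+|\beta-\beta_0|+|\rho|\le\eta$,*
$$C_s=\max\ I(S;S+N)-\mathbb P(|S|=s)\,\mathsf b(t), \tag{5}$$
*where the maximum is over $(s,t)$ and $S$ as in (4). Let $\bar R\approx1.666$ be the largest amplitude at which a binary input achieves the scalar point-to-point capacity. If $\alpha_0>\bar R$, then $\eta$ can be chosen so that also $C_s>C_0$ whenever $\rho\ne0$.*

*Proof:* See Section VIII. ∎

## V. Proof of Theorem 1

### A. KKT Conditions

For $X\sim P$, let $\mathsf i_M(x)=\mathsf D(P_{Y_M|X=x}\|P_{Y_M})$. The secrecy-density is $\Xi_P=\mathsf i_A-\mathsf i_B$. With $\Delta=x'-x$, expanding the Gaussian density gives
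$$\mathsf i_M(x+w)=\tfrac12|w|_M^2-\Lambda_M(x,w), \tag{6}$$
$$\Lambda_M(x,w)=\mathbb E\log\int \exp\big(w^TM\Delta-\tfrac12|\Delta|_M^2+N^TM^{1/2}\Delta\big)P(dx').$$
Let $X'$ be a fresh draw from the posterior given $Y_M$. We call $(X,X')$ an *$M$-pair*. Differentiating (6), we get
$$\nabla\mathsf i_M(x)=M\,\mathbb E[X-X'|X=x],\qquad \nabla^2\mathsf i_M(x)=M-M\,\mathbb E[\mathrm{Cov}(X|Y_M)|X=x]\,M. \tag{7}$$
Averaging over $P$ yields
$$\int\nabla\Xi_P(x)\,x^T\,dP=AE_A-BE_B,\qquad\int\nabla^2\Xi_P\,dP=J_A-J_B. \tag{8}$$

For laws on a fixed compact set, weak convergence implies convergence of $f$, and locally uniform convergence of $\Xi_P$ with all its derivatives. This follows from (6) by dominated convergence.

We identify a scheme $(U,X)$ with the law $\Pi$ of the random measure $Q=P_{X|U}$. Its input law is $P=\int Q\,d\Pi$, and by the chain rule its rate is $f(P)-\int f(Q)\,d\Pi$. An optimal scheme exists by weak compactness.

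**Lemma 1.** *Let $\Pi$ be optimal, with input law $P$, and put*
$$\Phi(Q)=\int\Xi_P\,dQ-f(Q)=\mathsf D(Q_Y\|P_Y)-\mathsf D(Q_Z\|P_Z).$$
*Then $\Phi(Q)\le C_s$ for every $Q$ on $\mathcal B_R$, with equality $\Pi$-almost surely. If $\Phi(Q)=C_s$, then $\Xi_P-\Xi_Q\le C_s$ on $\mathcal B_R$, with equality on the support of $Q$.*

*Proof:* The $\chi^2$-divergence between the outputs of two compactly supported inputs is finite. Hence, for any two such laws,
$$f((1-\epsilon)P+\epsilon Q)=(1-\epsilon)f(P)+\epsilon\int\Xi_P\,dQ+O(\epsilon^2).$$
The scheme $(1-\epsilon)\Pi+\epsilon\delta_Q$ therefore has rate $C_s+\epsilon(\Phi(Q)-C_s)+O(\epsilon^2)$. This proves the first inequality. The same expansion gives
$$\Phi((1-\epsilon)Q+\epsilon\delta_x)=\Phi(Q)+\epsilon\big(\Xi_P(x)-\Xi_Q(x)-\Phi(Q)\big)+O(\epsilon^2),$$
which proves the second. The equalities follow from $\int\Phi\,d\Pi=C_s$ and $\int(\Xi_P-\Xi_Q)\,dQ=\Phi(Q)$. ∎

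**Lemma 2.** *Suppose that $f(P)=C_s$, and let $x\in\mathrm{supp}\,P$.*

1. *$\Xi_P(x)=C_s$, and $\Xi_P(x')\le C_s+\frac12\min\{0,q(x'-x)\}$ for all $x'\in\mathcal B_R$.*
2. *$q(x'-x)\ge0$ for all $x'\in\mathrm{supp}\,P$.*
3. *If $\|x\|<R$ and $He=0$, then $e^TBX$ is constant under $P$.*

*Proof:* Apply Lemma 1 to the scheme $U=X$. We have $\Phi(\delta_{x'})=\Xi_P(x')$ and $\Xi_{\delta_x}(x')=\frac12q(x'-x)$. This gives the first claim, and the second follows from it.

In the third claim, the first one implies $\partial_e^2\Xi_P(x)\le q(e)$. By (7), the left side equals $q(e)+\mathbb E[\mathrm{Var}(e^TBX|Z)|X=x]$. So this posterior variance vanishes. Every posterior is equivalent to $P$, and the claim follows. ∎

### B. An Enhanced Channel and the Split Case

In the rest of this section and in Section VI, we use coordinates in the basis $(e_i)$, with Euclidean norm $|x|$. Thus $A$ and $B$ are diagonal, $A+B$ is the identity, and $\|x\|^2=x^T\Theta x$, where $\Theta$ is the Gram matrix of the basis. From now on put
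$$M=\mathrm{diag}(\min\{b_i,\tfrac12\}),\qquad M'=\mathrm{diag}(\max\{a_i,\tfrac12\}).$$
Then $A\preceq M'$, $M\preceq B$ and $M\preceq M'$. Every scheme therefore satisfies
$$I(U;Y)-I(U;Z)\le I(U;Y_{M'})-I(U;Y_M)\le I_{M'}-I_M. \tag{9}$$
Moreover,
$$f(P)=I_{M'}-I_M-\delta_1-\delta_2,\qquad\delta_1=I_{M'}-I_A\ge0,\quad\delta_2=I_B-I_M\ge0. \tag{10}$$

The observations $Y_M$ and $Y_{M'}$ can be taken to agree in the coordinates $\mathcal I_-$. Conditioning on that common part shows that $I_{M'}-I_M$ is an average of values of $f$ at conditional laws of the $V_+$-component of $X$. If the channel splits, this component is an orthogonal projection of $X$ and lies in $\mathcal B_R$. So (9) gives $C_s\le C_0$, which proves the first part of the theorem.

### C. A New Necessary Condition

Let $R$ be large and put $L=\log^2R$. The letters $K$ and $c$ denote positive constants that depend only on the channel. A quantity is *negligible* if it is $O(R^{-p})$ for every $p$. We write $\xi\lesssim\xi'$ if $\xi\le KL^K\xi'$ up to a negligible term. For random variables, this is required only outside an event of negligible probability. Such bounds pass to expectations and conditional expectations when the variables are bounded by a power of $R$.

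Suppose that the channel does not split, but that $f(P)=C_s(R)$ for some $P$. We will reach a contradiction for all large $R$. Choose $j\in\mathcal I_-$ such that the linear form
$$\ell(x)=(\Theta x)_j$$
does not vanish identically on $V_+$. Write $\Xi=\Xi_P$ and $m=P(\|X\|=R)$.

Every support point maximizes $\Xi$ on $\mathcal B_R$. Hence, on the support,
$$\nabla\Xi(x)=\mu(x)\,\Theta x,\qquad\mu(x)\ge0, \tag{11}$$
and at interior support points $\mu=0$ and $\nabla^2\Xi\preceq0$. In particular, $\partial_j\Xi=\mu\ell$.

For an $A$-pair, $A^{1/2}(X-X')$ is a difference of two standard Gaussian vectors, so $|X-X'|_A\lesssim1$. The same holds for any other matrix in place of $A$. By Lemma 2, an $A$-pair also satisfies $|X-X'|^2\le2|X-X'|_A^2\lesssim1$. By (7), both $\nabla\Xi(X)$ and $\nabla^2\Xi(X)$ have norm $\lesssim1$. Together with (8) and (11), this gives
$$\mu(X)\lesssim R^{-1},\qquad v^T(J_A-J_B)v\lesssim m|v|^2\quad\text{for all }v. \tag{12}$$

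Define $\omega(x)=-\log P(|X-x|\le1/R)$. Then $\omega(X)\le L$ outside a negligible event. Indeed, $\mathcal B_R$ is covered by $KR^{2n}$ sets of diameter $1/R$, and any of them that contains a point with $\omega>L$ has mass below $e^{-L}$.

The next lemma is the key step. It forces the support to be almost flat in the coordinate $j$ wherever the ball leaves room to move in that coordinate.

**Lemma 3.** *If $x,x'\in\mathrm{supp}\,P$ and $x+te_j\in\mathcal B_R$, then*
$$b_j\,t\,(x'_j-x_j)\le|x'-x|_B^2+\omega(x')+K\log R .$$

*Proof:* Let $w=te_j$ and $\kappa=a_j/b_j\in[0,1)$. By Lemma 2 and (6),
$$\Lambda_B(x,w)\le\Lambda_A(x,w)+C_s .$$
We compare the two sides again, in the other direction. Note that $w^TA\Delta=\kappa\,w^TB\Delta$. On the support, Lemma 2 gives $|\Delta|_A^2-\kappa|\Delta|_B^2\ge\frac{1-\kappa}2|\Delta|^2$. So the exponent in $\Lambda_A$ exceeds $\kappa$ times the exponent in $\Lambda_B$ by at most
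$$-\tfrac{1-\kappa}4|\Delta|^2+|N||\Delta|\le\frac{|N|^2}{1-\kappa}.$$
Jensen's inequality now gives $\Lambda_A\le\kappa\Lambda_B+n/(1-\kappa)$. Since $C_s\le K\log R$, it follows that $\Lambda_B(x,w)\le K\log R$.

Finally, restrict the integral in $\Lambda_B$ to the ball of radius $1/R$ about $x'$ and apply Jensen's inequality. As $|t|\le KR$, we get
$$\Lambda_B(x,w)\ge-\omega(x')+b_jt(x'_j-x_j)-|x'-x|_B^2-K .\qquad∎$$

We also need to know that little mass lies on the sphere. The following lemma is proved in Section VI, without using Lemmas 2 and 3.

**Lemma 4.** *Let $P$ attain $C_0(R)$.*

1. *If $k=0$, then $m$, $\delta_1$, $\delta_2$ and $(E_B)_{ii}$ for $i\in\mathcal I_-$ are all $\lesssim R^{-3}$.*
2. *If $k\ge1$, then $m\lesssim R^{-1}$. If, in addition, $\ell$ vanishes on $V_0$, then $P(|\ell(X)|\le2R^{1/4})\lesssim R^{-1/4}$.*

### D. The Case $\ker G=\{0\}$

Let $D=M^{-1}-M'^{-1}$ and $v=D\Theta e_j$. By the choice of $j$, $v$ is a nonzero vector in $V_+$. By (8) and (11),
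$$W:=\int\mu(x)\,(v^T\Theta x)\,\ell(x)\,dP=v^T(AE_A-BE_B)\Theta e_j. \tag{13}$$
We estimate the two expressions for $W$ separately.

*Upper bound.* For $t=-2\ell(x)/\Theta_{jj}$ we have $\|x+te_j\|=\|x\|$. Since $B\succ0$, both $A$-pairs and $B$-pairs satisfy $|X-X'|\lesssim1$. Applying Lemma 3 at $X$ and at $X'$ gives
$$\ell(X)(X_j-X_j')\lesssim1,\qquad\ell(X')(X_j'-X_j)\lesssim1 .$$
As $|\ell(X)-\ell(X')|\lesssim1$, we obtain $|\ell(X)(X_j-X'_j)|\lesssim1$. By (7), it follows that $\mu\ell^2=\ell\,\partial_j\Xi\lesssim1$. Combining this with $\mu\lesssim R^{-1}$ gives $\mu|\ell|\lesssim R^{-1/2}$. Since $\mu$ vanishes off the sphere,
$$|W|\lesssim mR^{1/2}\lesssim R^{-5/2}. \tag{14}$$

*Lower bound.* We first claim that
$$\mathrm{tr}(E_A-E_{M'})\lesssim\delta_1,\qquad\mathrm{tr}(E_M-E_B)\lesssim\delta_2. \tag{15}$$
Couple the observations so that $X-Y_{M'}-Y_A$ is a Markov chain. The first trace is the mean squared distance between the two posterior means, and $\delta_1$ is the mean divergence between the two posteriors. The bound on $A$-pairs gives $|X-\mathbb E[X|Y_A]|\lesssim1$. Truncating this vector at a power of $L$ and using Pinsker's inequality proves the first claim. The second is proved in the same way, using $M\succ0$. Both differences in (15) are positive semidefinite, so all their entries are $\lesssim R^{-3}$ in absolute value.

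Next, $J_{M'}-J_M\succeq0$ by (F2). For $i\in\mathcal I_+$, its diagonal entry is
$$(J_A-J_B)_{ii}+a_i^2(E_A-E_{M'})_{ii}+b_i^2(E_M-E_B)_{ii}.$$
For $i\in\mathcal I_-$, its diagonal entry is at most $\frac14(E_M)_{ii}$. By (12), (15) and Lemma 4, both are $\lesssim R^{-3}$. Hence the whole matrix $J_{M'}-J_M$ has norm $\lesssim R^{-3}$.

Since $v\in V_+$, we have $v^TA=v^TM'$ and $v^TB=v^TM$. Also,
$$M'E_{M'}-ME_M=J_MD-(J_{M'}-J_M)M'^{-1}.$$
Thus (13) and (15) give $|W-v^TJ_Mv|\lesssim R^{-3}$. By (F2), $v^TJ_Mv\ge cR^{-2}$. This contradicts (14) for large $R$.

### E. The Case $\ker G\ne\{0\}$

Write $x=(u,z)$, where $u$ collects the coordinates in $\mathcal I_0$. Completing the square gives
$$\|x\|^2=\|(u-\zeta(z),0)\|^2+\gamma(z), \tag{16}$$
with $\zeta$ linear and $\gamma$ a positive definite quadratic form. The slice of $\mathcal B_R$ at $z$ is therefore $\zeta(z)+r\overline\Omega$, where $r^2=R^2-\gamma(z)$. For $v\in V_0$ and $x\in\mathcal B_R$ we have $|v^T\Theta x|\le Kr|v|$.

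By Lemma 4, $P$ has an interior support point. By Lemma 2, every coordinate $X_i$ with $a_i=0$ is then constant.

*Step 1: an identity.* Fix $v\in V_0$, so that $Av=v$ and $Bv=0$. By (F2) and (12), $|J_Av|^2\le v^TJ_Av\lesssim R^{-1}$. If $a_i>0$, then $(E_Av)_i=v_i-(J_Av)_i/a_i$. If $a_i=0$, then $(E_Av)_i=0=v_i$. So (8) and (11) give, for every fixed linear form $\varphi$,
$$\int\mu(x)\,(v^T\Theta x)\,\varphi(x)\,dP=\varphi(v)+o(1). \tag{17}$$

*Step 2: slices are filled.* Let $x\in\mathrm{supp}\,P$ and $v\in V_0$, with $x+v\in\mathcal B_R$. Since $\mathsf i_B(x+v)=\mathsf i_B(x)$, Lemma 2 gives $\mathsf i_A(x+v)\le\mathsf i_A(x)$. Two applications of Jensen's inequality give
$$-\mathsf i_A(x)\ge\log P(|X-x|\le\sqrt n)-\tfrac n2,\qquad-\mathsf i_A(x+v)\le\log\mathbb E\,e^{-|X-x-v|_A^2/4}+\tfrac n2 .$$
The coordinates of $X-x-v$ with $a_i=0$ vanish, so
$$P(|X-x|\le\sqrt n)\le K\,\mathbb E\,e^{-c|X-x-v|^2}. \tag{18}$$

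*Step 3: flatness.* Let $x$ be a support point with $\omega(x)\le L$ and $r\ge R^{3/4}$. By (18), some support point $y$ lies within $K\log R$ of the center of the slice through $x$. Then $\|y\|\le R-r^2/(4R)$, so $y\pm te_j\in\mathcal B_R$ for $t=cr^2/R$.

Lemma 3, applied at $y$, shows that $|x'_j-y_j|\lesssim R/r^2$ for every support point $x'$ with $\omega(x')\le L$ and $|x'-x|_B\lesssim1$. This includes $x'=x$. Both $A$-pairs and $B$-pairs satisfy $|X-X'|_B\lesssim1$, so (7) gives
$$\mu|\ell|=|\partial_j\Xi|\lesssim R/r^2\quad\text{on }\{r\ge R^{3/4}\}. \tag{19}$$

*Step 4: the contradiction if $\ell(v)=1$ for some $v\in V_0$.* By (19) and $|\partial_j\Xi|\lesssim1$, we have $\mu|\ell|r\lesssim R^{3/4}$ for all values of $r$. With $\varphi=\ell$, the left side of (17) is thus $\lesssim mR^{3/4}\lesssim R^{-1/4}$. The right side tends to $1$.

*Step 5: the contradiction if $\ell$ vanishes on $V_0$.* Taking $v\ne0$ and $\varphi(x)=v^T\Theta x$ in (17) gives
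$$\int\mu r^2\,dP\ge c. \tag{20}$$
Where $r<R^{3/4}$, (12) gives $\mu r^2\lesssim R^{1/2}$. Where $r\ge R^{3/4}$ and $|\ell|>R^{1/4}$, (19) gives $\mu r^2\lesssim R^{3/4}$. Since $m\lesssim R^{-1}$, these two regions contribute $\lesssim R^{-1/4}$ to (20).

To treat the remaining region, tile the $z$-space by unit cubes. Let $\mathcal Q$ be a cube containing a point with $r=r_0\ge R^{3/4}$ and $|\ell|\le R^{1/4}$. Over $\mathcal Q$, the radius $r$ varies by at most $KR/r_0$ and the center by at most $K$. So the part of the sphere over $\mathcal Q$ is covered by $Kr_0^{k-2}R$ unit cubes lying over $\mathcal Q$.

If one of these cubes contains a support point $x$, average (18) over the slice through $x$, whose volume is at least $cr_0^k$. This bounds the mass of the cube by $Kr_0^{-k}\int e^{-c\,\mathrm{dist}(z,\mathcal Q)^2}dP$. Therefore
$$\int_{\|x\|=R,\ z\in\mathcal Q}\frac{r^2}R\,dP\le K\int e^{-c\,\mathrm{dist}(z,\mathcal Q)^2}\,dP .$$
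Sum over $\mathcal Q$ and use $\mu\lesssim R^{-1}$. By Lemma 4, the remaining region contributes $\lesssim P(|\ell|\le2R^{1/4})\lesssim R^{-1/4}$. This contradicts (20) and completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2 and Lemma 4

By (9), it suffices for the theorem to bound $C_0$ from below and $I_{M'}-I_M$ from above.

### A. The Case $\ker G=\{0\}$

Here $u$ collects the coordinates in $\mathcal I_+$, and we use (16) for this decomposition. Let $\psi_0$ be the normalized first eigenfunction on $\Omega$. Take $z=0$ and let $u/R$ have density $\psi_0^2$. Then (F2) and (F3) give
$$C_0\ge C_\infty-\lambda R^{-2}. \tag{21}$$

Now let $P$ be any law on $\mathcal B_R$, and let $p$ be the density of $\bar X=X+M^{-1/2}N$. Put $\mathcal D(\psi)=2\sum_{i\in\mathcal I_+}d_i\int(\partial_i\psi)^2$. By (F3), $I_{M'}-I_M\le C_\infty-\mathcal D(\sqrt p)$.

Let $\psi=\chi\sqrt p$, where $\chi$ is a smooth cutoff with bounded gradient, equal to $1$ on $\mathcal B_{R+L/2}$ and to $0$ outside $\mathcal B_{R+L}$. Up to negligible terms, $\int\psi^2=1$ and $\mathcal D(\psi)\le\mathcal D(\sqrt p)$.

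Each slice of $\mathcal B_{R+L}$ is a translate of $\bar r\overline\Omega$, where $\bar r^2=(R+L)^2-\gamma(z)$. On each slice, let $\psi^\perp$ be the component of $\psi$ orthogonal to the first eigenfunction. Since the first eigenvalue is simple, we obtain, up to a negligible term,
$$I_{M'}-I_M\le C_\infty-\lambda\int\bar r^{-2}\psi^2-c\,\mathcal D(\psi^\perp). \tag{22}$$
As $\bar r\le R+L$, this proves the expansion.

From now on let $P$ attain $C_0$. By (10), (21) and (22),
$$\delta_1+\delta_2+\mathcal D(\psi^\perp)\lesssim R^{-3}.$$
By (F1), also $(E_B)_{ii}\lesssim R^{-3}$ for $i\in\mathcal I_-$. It remains to bound $m$.

*Central slices.* Suppose that $\|X\|=R$ and $\gamma(z)\le R^2/2$. Outside a negligible event, $\bar X$ then lies where $\chi=1$, in a slice with $\bar r\ge R/2$, and within $KL$ of the boundary of that slice. The normalized first eigenfunction has squared mass at most $K(L/R)^3$ in this layer, because $\psi_0$ is Lipschitz and vanishes on $\partial\Omega$. By Hardy's inequality on the convex slices, $\psi^\perp$ has total squared mass at most $KL^2\mathcal D(\psi^\perp)$ there. Hence
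$$P(\|X\|=R,\ \gamma(z)\le R^2/2)\lesssim R^{-3}.$$

*Outer slices.* Given $X$, draw a bit $U$ with log-odds $L(4\gamma(z)/R^2-3/2)$. Let $\pi=\mathbb P(U=1)$, and let $P_0$ and $P_1$ be the conditional laws of $X$. We have $P(\gamma(z)>R^2/2)\le2\pi$, so it suffices to prove $\pi\lesssim R^{-3}$.

We may assume $\pi\ge R^{-3}$. Under $P_1$, the event $\gamma(z)\le R^2/4$ is then negligible, and so is the event that $\bar X$ lies in a slice with $\bar r^2>0.8R^2$. By (21) and (22), $f(P_1)\le C_0-cR^{-2}$. Also $f(P_0)\le C_0$. The chain rule gives
$$C_0=I(U;Y)-I(U;Z)+\pi f(P_1)+(1-\pi)f(P_0),$$
and therefore
$$c\pi R^{-2}\le I(U;X)-I(U;Z)=I(U;X|Z).$$

The divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. Our log-odds is a $KL/R$-Lipschitz function of $z$ on $\mathcal B_R$. Comparing its values at $X$ and at $\mathbb E[X|Z]$ gives
$$I(U;X|Z)\lesssim R^{-2}\sum_{i\in\mathcal I_-}(E_B)_{ii}\lesssim R^{-5}.$$
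Thus $\pi\lesssim R^{-3}$.

### B. The Case $\ker G\ne\{0\}$

Now $u$ collects the coordinates in $\mathcal I_0$. Let $\Gamma(R)$ denote the claimed expansion without its error term.

Set the coordinates in $\mathcal I_-$ to zero. Give those in $\mathcal I_+\setminus\mathcal I_0$ a fixed compactly supported density of finite Fisher information, dilated by $\sqrt R$. Given $z$, let $u$ be uniform on its slice, whose radius is at least $R-K$. The chain rule, (F2) and (F3) give
$$C_0\ge h(u|z)-\tfrac k2\log(2\pi e)+C_\infty-K/R\ge\Gamma(R)-K/R. \tag{23}$$

For an arbitrary $P$, let $\bar u=u+N$. Let $\bar z$ be $z$ plus an independent Gaussian noise whose precision is the $z$-block of $M$, and let $\bar J$ be the Fisher information matrix of $\bar z$. The chain rule, degradedness and (F3) give
$$I_{M'}-I_M\le h(\bar u|\bar z)-\tfrac k2\log(2\pi e)+C_\infty-\tfrac12\sum_{i\in\mathcal I_+\setminus\mathcal I_0}d_i\bar J_{ii}.$$

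We bound the entropy with a test density. On the slice of $\mathcal B_{R+L}$ at $\bar z$, take
$$\frac{1-KL/R}{R^k\,\mathrm{vol}\,\Omega}\Big(1+\tfrac14\mathbf 1\{\|(\bar u,\bar z)\|\ge R-L\}\Big).$$
For $K$ large enough, its integral is at most $1-1/R$. Indeed, if the slice has radius at most $3R/4$, the integral is at most $15/16$. Otherwise the indicator is supported on a layer of volume $O(LR^{k-1})$. To cover the negligible event $(\bar u,\bar z)\notin\mathcal B_{R+L}$, add $1/R$ times a centered Gaussian density of variance $R^2$. Since $\log(5/4)>1/5$, we obtain
$$I_{M'}-I_M\le\Gamma(R)+\frac{KL}R-\frac m5-\tfrac12\sum_{i\in\mathcal I_+\setminus\mathcal I_0}d_i\bar J_{ii}. \tag{24}$$

Together, (23) and (24) prove the expansion. If $P$ attains $C_0$, they also give $m\lesssim R^{-1}$ and $\bar J_{ii}\lesssim R^{-1}$.

Finally, suppose that $\ell$ vanishes on $V_0$. Then it depends only on $z$ and has a nonzero coefficient at some $i\in\mathcal I_+\setminus\mathcal I_0$. Let $p$ be the density of $\bar z$. On each line in the direction $e_i$, the supremum of $p$ is at most the integral of $|\partial_ip|$ along that line. Hence
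$$\mathbb P(|\ell(\bar z)|\le3R^{1/4})\le KR^{1/4}\int|\partial_ip|\le KR^{1/4}\bar J_{ii}^{1/2}\lesssim R^{-1/4}.$$
Since $|\bar z-z|\lesssim1$, the last claim of Lemma 4 follows. ∎

## VII. Proof of Theorem 3

We return to the original coordinates and write $x=Ry$ with $\|y\|\le1$. Let $\bar y_Q$ be the mean of $y$ under $Q$. Expanding (6) and (7) as $R\to0$ gives
$$R^{-2}\,\Xi_Q(Ry)=\tfrac12q(y-\bar y_Q)+O(R) \tag{25}$$
in $C^2$ of the unit ball, uniformly in $Q$. Hence
$$R^{-2}f(Q)=\tfrac12\mathrm{tr}\big((A-B)\mathrm{Cov}_Q(y)\big)+O(R),$$
and in particular $R^{-2}C_s\ge\nu/2-O(R)$.

Take an optimal scheme with input law $P$, and let $\Phi(Q)=C_s$. By (25), the function $F(y)=R^{-2}(\Xi_P-\Xi_Q)(Ry)$ is within $O(R)$ in $C^2$ of an affine function with gradient $(A-B)(\bar y_Q-\bar y_P)$. Averaging over $Q$ gives $q(\bar y_Q-\bar y_P)\ge\nu-O(R)$, so this gradient is bounded away from zero.

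A maximizer of $F$ on the unit ball must therefore solve $y=\nabla F(y)/\|\nabla F(y)\|$. For small $R$ the right side is a contraction, so the maximizer is unique. By Lemma 1, $Q$ is a point mass on the sphere. This proves the first claim.

Now $R^{-2}f(P)\le\frac\nu2(1-\|\bar y_P\|^2)+O(R)$, so $\bar y_P\to0$. Thus $R^{-2}\Xi_P(Ry)\to q(y)/2$ in $C^2$. If $\nu$ is simple, $q$ has exactly two maximizers on the unit sphere, and both are nondegenerate. So for small $R$ the law $P$ has just two atoms.

Let $x$ be half their difference. Along this line the channel is scalar, and $f(P)>0$ forces $\|Hx\|>\|Gx\|$. The rate is then concave and symmetric in the two probabilities, so it is at most $\mathsf b(\|Hx\|)-\mathsf b(\|Gx\|)$. The equiprobable input $\pm x$ is feasible and attains this value. By the first claim, $\|x\|=R$. ∎

## VIII. Proof of Theorem 4

The right side of (5) is achievable by the construction in Section IV. For the converse, take any sequence $(\alpha,\beta,\rho)\to(\alpha_0,\beta_0,0)$, with an optimal scheme for each term. It suffices to prove the claims for all late terms of a subsequence. We work in the coordinates $(s,t)\in\mathcal E$.

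Let $P^*$, $C^*$ and $\mathsf i^*$ be the optimal input, the capacity and the information density of the scalar point-to-point channel with amplitude $\alpha_0$. By [14], $P^*$ is unique and symmetric, and $\mathsf i^*\le C^*$ on $[-\alpha_0,\alpha_0]$, with equality on the support. Since $\mathsf i^*$ is analytic and not constant, equality holds at finitely many *contact points*. By (7), $(\mathsf i^*)''<1$, and $(\mathsf i^*)'$ is positive at the largest support point. So $\pm\alpha_0$ are atoms and $(\mathsf i^*)'(\alpha_0)>0$. Fix $\delta>0$ such that all other contact points lie in $[-\alpha_0+2\delta,\alpha_0-2\delta]$.

*Step 1: the limit.* Inputs with $T=0$ show that $C_s\to C^*$. Pass to a subsequence along which the schemes converge. The limit has rate
$$I(S;Y)-I(S;Y|U)-I(U;Z)=C^*.$$
So in the limit $S\sim P^*$, $S$ is a function of $U$, and $T$ is independent of $U$. On the limiting ellipse, $S=\alpha_0$ forces $T=0$. Hence $P\to P^*\times\delta_0$.

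*Step 2: the symbols.* The functionals $\Phi$ converge to
$$Q\mapsto\int\mathsf i^*(s)\,dQ-I_Q(S;Y)-\mathsf D(Q_Z\|\mathcal N(0,1)).$$
So every limit of maximizers of $\Phi$ is a point mass at $(\tau,0)$, where $\tau$ is a contact point. Along such a sequence,
$$\Xi_P-\Xi_Q\to\mathsf i^*(s)-\tfrac12(s-\tau)^2$$
in $C^2$. This limit is strictly concave in $s$ and has derivative $(\mathsf i^*)'(\tau)$ at $\tau$.

If $|\tau|<\alpha_0$, its maximum is at $s=\tau$. By Lemma 1, $Q$ is then eventually supported in $|s|\le\alpha_0-\delta$.

If $\tau=\alpha_0$, its only maximizer on the limiting ellipse is $(\alpha_0,0)$. There its gradient is nonzero and its second derivative along the boundary is negative. So $\Xi_P-\Xi_Q$ eventually has a unique maximizer, and $Q$ is a point mass on the boundary. This point also maximizes $\Xi_P$, which converges to $\mathsf i^*(s)-t^2/2$. For the same reason, $\Xi_P$ has at most one maximizer near $(\alpha_0,0)$. The case $\tau=-\alpha_0$ is symmetric.

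By compactness, each late scheme therefore consists of inner symbols, supported in $|s|\le\alpha_0-\delta$, and two deterministic edge symbols $x^\pm\to(\pm\alpha_0,0)$. The edge probabilities $p^\pm$ tend to $P^*(\{\alpha_0\})>0$.

*Step 3: the inner symbols imitate the edges.* We have $I(U;Y)\le I(S;Y)$ and $I(U;Z)\ge(p^++p^-)I(T;Z|\text{edge})$. Therefore
$$C_s\le I(S;Y)-(p^++p^-)\,I(T;Z|\text{edge}).$$
Modify the scheme by setting $U=S$ and, for inner values of $S$, drawing $T$ independently from its law on the edge symbols. This is feasible for late terms and attains the bound, so it is optimal.

Now translate all inputs by $-(x^++x^-)/2$, which tends to zero. The rate does not change. The inner points stay in $\mathcal E$, and the edge symbols become $\pm(s,t)=\pm(x^+-x^-)/2$, which lie in $\mathcal E$ by symmetry and convexity.

*Step 4: symmetrization.* Replace the law of $S$ by its symmetrization, and use a fair coin for the inner symbols. The result has the form (4). Let $\bar P_Y$ and $\bar P_Z$ be the new output laws. The rate changes by
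$$\mathsf D(P_Y\|\bar P_Y)-(p^++p^-)\,\mathsf D(P_Z\|\bar P_Z). \tag{26}$$
Since $t\to0$, the $\chi^2$ bound shows that the second divergence is $o(1)(p^+-p^-)^2$.

By Lemma 1, the inner values $\sigma_l$ of $S$ in Step 3 are zeros of $\mathsf i_A-C_s$. This function converges with all its derivatives to $\mathsf i^*-C^*$, so Rolle's theorem bounds their number. The odd polynomial $\phi(\sigma)=\sigma\prod_l(\sigma^2-\sigma_l^2)$ thus has bounded degree and coefficients, and $\phi(s)$ is bounded away from zero. Write $\phi(\sigma)=\mathbb E\,\tilde\phi(\sigma+N)$, where $\tilde\phi$ is again a polynomial with bounded coefficients. Then
$$|p^+-p^-|\,\phi(s)=\Big|\int\tilde\phi\,d(P_Y-\bar P_Y)\Big|\le K\,\mathsf D(P_Y\|\bar P_Y)^{1/2},$$
by the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by divergence. Here $K$ is uniform along the sequence. So (26) is eventually nonnegative, which proves (5).

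*Step 5: strictness.* Suppose that $\alpha_0>\bar R$ and that $C_s=C_0$ along the sequence. Choose the optimal schemes with $U=X$. Since $P^*$ has an inner atom, $P$ eventually has an interior support point. By Lemma 2, $T$ is then constant.

The gradient of $\Xi_P$ at each edge symbol is therefore nonzero and parallel to the $s$-axis. It must also be normal to the ellipse, so $x^\pm=\pm(\alpha,\rho\beta)$. As $T$ is constant, $\rho=0$. ∎

## IX. Conclusion

For channels with $A-B$ invertible, we have determined exactly when artificial noise is needed at large peak amplitude: it is needed unless the channel splits orthogonally. We have also computed the secrecy-capacity of non-degraded channels at small amplitude, when the top eigenvalue of $A-B$ is simple, and for weakly correlated single-antenna receivers. In the latter case only the two outermost symbols leak information.

Several questions remain. Theorem 2 bounds the gap $C_s-C_0$ from above, but we give no quantitative lower bound on it. The thresholds $R_0$, $R_1$ and $\eta$ have not been computed. It would be interesting to know how far (5) extends, and what replaces Theorem 1 for singular $A-B$ or for per-antenna constraints.
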